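\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{An Almeida--Thouless Barrier for Local Dynamics\\ in Asymmetric Mean-Field Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider mean-field spin glasses whose Gaussian couplings $J_{jk}$ and $J_{kj}$ have correlation $s\in[0,1)$. We study vectors produced in a time independent of the system size, either by averaging Glauber dynamics from i.i.d.\ initial spins, or by alternating multiplication by $J$ (but not by its transpose) with coordinatewise Lipschitz maps. Suppose that such a vector is macroscopic and nearly solves an equation of TAP type with a bounded, monotone, smooth nonlinearity. We prove that its double empirical measure is then close to a replica-symmetric law satisfying the Almeida--Thouless condition. The required accuracy does not depend on the running time, and $s$ may be arbitrarily close to $1$. For the Sherrington--Kirkpatrick model in a nonzero field, TAP states satisfying Plefka's condition can therefore be reached in this way if and only if the Almeida--Thouless condition holds. We also show that the flow $\dot m=-m+\tanh(\beta Jm)$, started from nonzero symmetric i.i.d.\ data, has a limiting speed bounded away from zero for all time when $1/(1+s)<\beta<1/s$. For $s=1$ its speed tends to zero. We do not prove decay of correlations for Glauber dynamics.
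\end{abstract}

\section{Introduction}

This paper asks which equilibria of a mean-field spin glass can be reached dynamically when the couplings are not exactly symmetric. Let $J$ be a centered Gaussian $N\times N$ matrix with
\begin{equation}\label{eq:cov}
\E[J_{jk}J_{lm}]=N^{-1}(\delta_{jl}\delta_{km}+s\,\delta_{jm}\delta_{kl}),\qquad s\in[0,1].
\end{equation}
The Sherrington--Kirkpatrick (SK) model has $s=1$, while models of neural networks usually have $s<1$. MacLaurin \cite{MacLaurin} studied spin-flip dynamics for this family through the \emph{double empirical measure}, the joint distribution over sites of a spin and its field. He proposed that the glassy transition should be understood as a loss of stability of a fixed point for the evolution of this measure. This leaves open what the system can settle into once the replica-symmetric state is unstable, and how the answer depends on $s$.

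A frozen state is expected to have magnetizations $m\in[-1,1]^N$ that solve equations of Thouless--Anderson--Palmer (TAP) type \cite{TAP}, such as
\begin{equation}\label{eq:TAP}
m=\tanh\big(\beta\{h+Jm-s\beta(1-\norm m^2)m\}\big),\qquad \norm m^2=N^{-1}\sum_j m_j^2 .
\end{equation}
For $s=1$, Bolthausen's iteration \cite{Bolthausen} solves these equations up to the Almeida--Thouless (AT) line \cite{AT}. That line is not a barrier: at low temperature and $h=0$, Montanari \cite{Montanari} finds nontrivial approximate solutions by message passing, assuming continuous replica symmetry breaking. For $s<1$, Hertz, Grinstein and Solla \cite{HGS} and Crisanti and Sompolinsky \cite{CS1,CS2} predicted that no glassy state survives at positive temperature. It is easy to see that the replica-symmetric state is unstable. The difficulty is to exclude states that retain an arbitrarily complicated memory of their history, as aging states do. Simulations at weak asymmetry have left room for such states \cite{IM}.

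We prove that, for every $s<1$, the AT line is a barrier for all local dynamics. Here \emph{local} means that each site acts on the fields it has received and on its own randomness. Our main result, Theorem \ref{thm:main}, says that any macroscopic approximate solution of a smooth TAP-type equation which is reached in bounded time is replica symmetric and AT-stable. The nonlinearity need not be $\tanh$, which matters because the correct nonlinearity for irreversible Glauber dynamics is not known. Corollary \ref{cor:AT} deduces a sharp threshold for \eqref{eq:TAP}. Theorem \ref{thm:flow} treats the mean-field Glauber flow, which is equivalent to the neural network of Sompolinsky, Crisanti and Sommers \cite{SCS}. For each $\beta\in(1/2,1)$, this flow slows to a halt at positive amplitude when $s=1$, but it moves forever when $s$ is slightly less than $1$.

We now review related work. Mean-field limits over finite times go back to Ben Arous and Guionnet \cite{BAG} and Grunwald \cite{Grunwald}; see \cite{DGPZ,Szamel} for recent treatments of discrete spins. We derive the limit that we need directly. In particular we do not use the PDE of \cite{MacLaurin}, whose validity at low temperature is questioned in \cite{DGPZ}. More detailed results for nonreciprocal systems are available in spherical models \cite{CS1,GL,AB,MV}. Message passing for the ensemble \eqref{eq:cov} is used in \cite{GHN} to describe an equilibrium in a regime where it is unique. For nonlinear networks with partial symmetry, slowing down is studied numerically in \cite{MBO}, and replica calculations predict exponentially many equilibria \cite{Count}. The closest obstruction result is that of Huang and Sellke \cite{HS}, who show that strictly stable local optima of symmetric models are inaccessible to low-degree algorithms, and to Langevin dynamics on the sphere. Their results leave marginally stable states accessible. Our theorem also excludes marginal glassy states once $s<1$. The empirical measures reachable by Lipschitz algorithms in perceptron models are characterized in \cite{HSS}.

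Our method is to represent the limiting field as $Wm+sW^*m$, where $W$ is an isometry onto a Gaussian space. This is the creation-operator model of free probability \cite{VDN}, combined with Gaussian conditioning \cite{Bolthausen,BM}. The reaction field $W^*m$ is the sum of an Onsager term $\chi m$ and a memory field $e$. We show that $e$ vanishes, by working backwards through the history of the dynamics. At each step the memory can reproduce itself with a gain of only about $\sqrt s$. The underlying observation, that asymmetry weakens the feedback of responses but not that of correlations, is present in \cite{HGS,CS1}. What we add is an estimate that needs no ansatz for the memory and does not deteriorate as the history grows.

\textit{Notation}: For random variables, $\norm\cdot$ and $\ip\cdot\cdot$ denote the norm and inner product of $L^2$, and $\norm\cdot_p$ is the $L^p$ norm. A vector in $\R^N$ is regarded as a random variable by choosing a site uniformly, and scalar functions act on vectors coordinatewise. Thus the law of $(m,Jm)$ is the double empirical measure of $m$. For laws on $\R^2$ we use the Wasserstein-type distance
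\[
d(\mu,\mu')=\inf\big\{\norm{m-m'}+\norm{y-y'}_1:\ (m,y)\sim\mu,\ (m',y')\sim\mu'\big\}.
\]
``With high probability'' means with probability tending to one as $N\to\infty$. We can write $J=\alpha A+\alpha'A^T$, where $A$ has i.i.d.\ $N(0,1/N)$ entries, $\alpha,\alpha'\ge0$ and $\alpha+\alpha'=\sqrt{1+s}$. Hence $\norm J_{\rm op}\le3$ with high probability.

\section{Outline of model and main results}

\subsection{Reachable Vectors}

A \emph{local algorithm} is specified by i.i.d.\ square-integrable seeds $\omega_j\in\R^p$, independent of $J$, and by Lipschitz functions $F_1,\dots,F_n$. None of these depends on $N$. The algorithm computes
\begin{equation}\label{eq:alg}
x^k_j=F_k\big(\omega_j,(Jx^1)_j,\dots,(Jx^{k-1})_j\big),\qquad 1\le k\le n,
\end{equation}
and outputs $x^n$. These are first-order methods in the sense of \cite{CMW}, without access to $J^T$.

In \emph{Glauber dynamics}, the spin $\sigma_j(t)\in\{-1,1\}$ flips at rate $c(\sigma_j(t),G_j(t))$, where $G=J\sigma$. The initial spins are i.i.d.\ and independent of $J$. We assume that $c$ is positive and bounded, and that $\log c(\pm1,\cdot)$ has bounded derivatives of orders one to three. This covers the heat-bath rates $c(\sigma,g)=(1+e^{2\beta\sigma(g+h)})^{-1}$ for all finite $\beta$ and $h$.

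We call a sequence of random vectors $m^N\in\R^N$ \emph{reachable} if one of the following holds.
\begin{itemize}
\item[(A)] For every $\delta>0$ there is a local algorithm whose output is within $\delta$ of $m^N$ with high probability.
\item[(B)] $m^N=\int_0^T\lambda(t)\sigma(t)\,dt$ for a Glauber dynamics $\sigma$, a fixed $T<\infty$ and a bounded measurable $\lambda$.
\end{itemize}
Class (A) includes, by Euler approximation, the solutions at fixed times of differential equations with Lipschitz coefficients in which the sites interact through $J$.

\subsection{Equations of TAP Type}

For $\Lambda\ge1$, let $\mathcal C_\Lambda$ be the set of functions $\phi:\R\to\R$ such that $|\phi|\le\Lambda$, $0\le\phi'\le\Lambda$, and $\phi'$ is $\Lambda$-Lipschitz. Let $\phi\in\mathcal C_\Lambda$ and $\kappa\in[0,\Lambda]$. A pair of random variables $(m,y)$ is an \emph{$\varepsilon$-solution for $(\phi,\kappa)$} if, writing $b=y-s\kappa m$,
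\begin{equation}\label{eq:sol}
\norm{m-\phi(b)}\le\varepsilon\qquad\text{and}\qquad\min\{1,\E\phi'(b)\}\le\kappa+\varepsilon .
\end{equation}
There are two main examples. TAP equations have $\kappa=\E\phi'(b)$, and are covered at every temperature. The equation $m=\tanh(\beta y)$ has no reaction term, and is covered when $s\beta<1$. For this one takes $\kappa=1$ and defines the odd function $\phi$ by
\begin{equation}\label{eq:naive}
\phi\big(y-s\tanh(\beta y)\big)=\tanh(\beta y).
\end{equation}

The same equation can be rewritten with any smaller reaction coefficient. For $\chi\in[0,\kappa]$ define $\phi_\chi$ by
\begin{equation}\label{eq:phichi}
\phi_\chi\big(b+s(\kappa-\chi)\phi(b)\big)=\phi(b),\qquad b\in\R .
\end{equation}
Then $\phi_\chi\in\mathcal C_\Lambda$, and $m=\phi(y-s\kappa m)$ is equivalent to $m=\phi_\chi(y-s\chi m)$. We say that $(m,y)$ is \emph{$r$-close to a stable replica-symmetric law, with susceptibility $\chi$}, if there is a centered Gaussian variable $Z$ such that, with $\psi=\phi_\chi$,
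\begin{gather}
d\Big({\rm Law}(m,y),\ {\rm Law}\big(\psi(Z),Z+s\chi\psi(Z)\big)\Big)\le r,\label{eq:RS1}\\
|\E Z^2-\E\psi(Z)^2|\le r,\qquad|\chi-\E\psi'(Z)|\le r,\qquad\E\psi'(Z)^2\le1+r.\label{eq:RS2}
\end{gather}
The last inequality is the AT condition, up to the error $r$.

\begin{theorem}\label{thm:main}
Let $s\in[0,1)$, $\Lambda\ge1$ and $r>0$. There is $\varepsilon=\varepsilon(s,\Lambda,r)>0$ such that every reachable sequence has the following property with high probability. Whenever $\norm{m^N}\ge r$ and $(m^N,Jm^N)$ is an $\varepsilon$-solution for some $(\phi,\kappa)\in\mathcal C_\Lambda\times[0,\Lambda]$:
\begin{itemize}
\item[(i)] $(m^N,Jm^N)$ is $r$-close to a stable replica-symmetric law, with some susceptibility $\chi\in[0,\kappa]$;
\item[(ii)] if $|\E\phi'(b)-\kappa|\le\varepsilon$ and $s\E\phi'(b)^2\le1+\varepsilon$, then one may take $\chi=\kappa$;
\item[(iii)] $\phi$ is not odd.
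\end{itemize}
\end{theorem}

In (ii), $\E$ is the average over sites. The essential point is that $\varepsilon$ depends neither on the dynamics nor on its duration.

\subsection{Two Consequences}

Let ${\rm res}(m)$ be the norm of the difference between the two sides of \eqref{eq:TAP}. Call $m\in[-1,1]^N$ an \emph{$\varepsilon$-TAP state} if
\[
{\rm res}(m)\le\varepsilon\qquad\text{and}\qquad s\beta^2\norm{1-m^2}^2\le1 .
\]
At $s=1$ the second inequality is Plefka's condition \cite{Plefka}. For $h\ne0$, the equation $q=\E\tanh^2(\beta(h+\sqrt q z))$, with $z$ standard Gaussian, has a unique solution \cite[Proposition 1.3.8]{Talagrand}. Put
\[
\alpha(\beta,h)=\beta^2\,\E\cosh^{-4}(\beta(h+\sqrt qz)).
\]

\begin{corollary}\label{cor:AT}
Let $s\in[0,1)$ and $\beta>0$.
\begin{itemize}
\item[(i)] If $h\neq0$ and $\alpha(\beta,h)\le1$, then for every $\varepsilon>0$ some local algorithm outputs an $\varepsilon$-TAP state with high probability.
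\item[(ii)] If $h\neq0$ and $\alpha(\beta,h)>1$, then there is $\varepsilon>0$ such that, for every reachable sequence, the probability that $m^N$ is an $\varepsilon$-TAP state tends to zero.
\item[(iii)] If $h=0$, then for every $r>0$ there is $\varepsilon>0$ such that, for every reachable sequence in $[-1,1]^N$, the probability that both $\norm{m^N}\ge r$ and ${\rm res}(m^N)\le\varepsilon$ tends to zero.
\end{itemize}
\end{corollary}

Our second consequence concerns the mean-field Glauber flow
\begin{equation}\label{eq:flow}
\dot m^N=-m^N+\tanh(\beta Jm^N).
\end{equation}
This describes heat-bath dynamics when every site carries many spins that feel a common averaged field. For $s=1$ that model is the spin glass of \cite{BSY}. The field $x=Jm^N$ solves $\dot x=-x+J\tanh(\beta x)$, which is the network of \cite{SCS}.

\begin{theorem}\label{thm:flow}
Let the $m_j^N(0)$ be i.i.d.\ and independent of $J$, with a symmetric law on $[-1,1]$ other than $\delta_0$. Then $\norm{m^N(t)}$ and $\norm{\dot m^N(t)}$ converge in probability, uniformly on bounded intervals, to deterministic functions $A(t)$ and $S(t)$. Suppose that $\beta(1+s)>1$. Then $\inf_{t\ge0}A(t)>0$, and the following hold.
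\begin{itemize}
\item[(i)] If $s<1$ and $s\beta<1$, then $\inf_{t\ge0}S(t)>0$.
\item[(ii)] If $s=1$, then $S(t)\to0$ as $t\to\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
The prediction of \cite{HGS,CS1,CS2} is that the Edwards--Anderson parameter vanishes when $s<1$ and $h=0$. Theorem \ref{thm:main}(iii) excludes every frozen state whose time-averaged magnetizations obey a TAP equation with an odd nonlinearity in some $\mathcal C_\Lambda$. We do not prove that a frozen state of Glauber dynamics must obey such an equation, so the full prediction remains open.
\end{remark}

\begin{remark}
The results do not cover algorithms that use $J^T$, running times that grow with $N$, or discontinuous $\phi$. The last restriction may be necessary: numerical work at zero temperature indicates freezing when $s$ is close to $1$ \cite{EO}.
\end{remark}

\subsection{Proof Outline}

Section \ref{sec:org} defines causal pairs, which retain only the Gaussian structure of the fields and the order in which they are revealed. It reduces Theorem \ref{thm:main} to a statement about such pairs, in which neither $N$ nor the running time appears. That statement is proved in Section \ref{sec:gauss}. Sections \ref{sec:alg} and \ref{sec:glauber} show that the limits of sequences of types (A) and (B) are causal. Section \ref{sec:cons} proves Corollary \ref{cor:AT} and Theorem \ref{thm:flow}.

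\section{Organization of the Proof of Theorem \ref{thm:main}}\label{sec:org}

\begin{definition}
A \emph{causal system} on a probability space consists of:
\begin{itemize}
\item a $\sigma$-field $\cN$ and a closed subspace $V\subset L^2$;
\item a linear isometry $W:V\to L^2$ whose range is a centered Gaussian space independent of $\cN$;
\item increasing closed subspaces $(V_w)_{w\in[0,1]}$, with $V_0=\{0\}$ and $V_1=V$, whose orthogonal projections $\Pi_w$ are strongly continuous in $w$.
\end{itemize}
We require every element of $V_w$ to be measurable with respect to $\cG_w=\cN\vee\sigma(WV_w)$. Let $W^*:L^2\to V$ be the adjoint of $W$. A \emph{causal pair} is a pair $(m,y)$ with $m\in V$ and
\[
y=Wm+sW^*m .
\]
We write $\mathcal K_s$ for the set of laws of causal pairs.
\end{definition}

\begin{lemma}\label{lem:limit}
If $(m^N)$ is reachable, then $d\big({\rm Law}(m^N,Jm^N),\mathcal K_s\big)\to0$ in probability.
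\end{lemma}

\begin{proposition}\label{prop:rigid}
Let $s\in[0,1)$, $\Lambda\ge1$ and $r>0$. There is $\varepsilon_0(s,\Lambda,r)>0$ such that, with $\varepsilon=\varepsilon_0$, conclusions (i)--(iii) of Theorem \ref{thm:main} hold for every causal pair with $\norm m\ge r$ that is an $\varepsilon$-solution for some $(\phi,\kappa)\in\mathcal C_\Lambda\times[0,\Lambda]$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\varepsilon=\varepsilon_0(s,\Lambda,r/2)/2$. Since $\phi$ and $\phi'$ are bounded and Lipschitz, the quantities $\norm m$, $\norm{m-\phi(b)}$, $\E\phi'(b)$ and $\E\phi'(b)^2$ are uniformly continuous functions of ${\rm Law}(m,y)$ for the distance $d$. Their moduli of continuity depend only on $\Lambda$. By Lemma \ref{lem:limit}, with high probability there is a causal law within distance $r/2$ of ${\rm Law}(m^N,Jm^N)$ which inherits all the hypotheses, with $2\varepsilon$ in place of $\varepsilon$ and $r/2$ in place of $r$. Apply Proposition \ref{prop:rigid} to it, and use the triangle inequality in \eqref{eq:RS1}.
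\end{proof}

\section{Using the Gaussian Law to Remove the Memory Field}\label{sec:gauss}

In this section we prove Proposition \ref{prop:rigid}. Fix $s<1$, $\Lambda$ and $r$. Let $(m,y)$ be a causal $\varepsilon$-solution with $\norm m\ge r$ and $\varepsilon\le1$, so that $\norm m\le\Lambda+1$. Constants $C$ depend only on $s$ and $\Lambda$. The symbol $o(1)$ refers to $\varepsilon\to0$, uniformly over the causal system, $m$, $\phi$ and $\kappa$.

If $\xi\in V\ominus V_w$, then $W\xi$ is independent of $\cG_w$. Define $P_w=(1-\Pi_w)W^*$, so that $\ip{P_wX}\xi=\E[XW\xi]$ for such $\xi$. Let $U\in L^2$ and $G\in L^\infty$ be $\cG_w$-measurable, and let $X\in L^2$ and $\Delta\in V\ominus V_w$. Independence and H\"older's inequality give
\begin{equation}\label{eq:P}
P_wU=0,\qquad P_w(GW\Delta)=\E[G]\Delta,\qquad\norm{P_w(GX)}\le\norm G\,\norm X,\qquad\norm{P_wX}\le2\norm X_{4/3}.
\end{equation}
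These also hold for complex-valued variables. For $f\in\mathcal C_\Lambda$, the remainder in the first-order Taylor expansion with increment $u$ is at most $C\min(|u|,u^2)\le C|u|^{3/2}$. Hence
\begin{equation}\label{eq:taylor}
\norm{f(X')-f(X)-f'(X)(X'-X)}_{4/3}\le C\norm{X'-X}^{3/2}.
\end{equation}

\subsection{Choice of the Susceptibility}

\begin{lemma}\label{lem:chi}
There are $\chi\in[0,\kappa]$ and a positive $\epsilon_1=o(1)$ such that $\psi=\phi_\chi$ and $B=y-s\chi m$ satisfy
\begin{equation}\label{eq:three}
\norm{m-\psi(B)}\le\epsilon_1,\qquad|\E\psi'(B)-\chi|\le\epsilon_1,\qquad s\E\psi'(B)^2\le1+\epsilon_1 .
\end{equation}
Under the additional hypotheses of Theorem \ref{thm:main}(ii), one may take $\chi=\kappa$.
\end{lemma}

\begin{proof}
The last sentence is immediate. In general, for $\chi\le\kappa$ put
\[
g_\chi=\frac{\phi'(b)}{1+s(\kappa-\chi)\phi'(b)},\qquad F(\chi)=\E g_\chi .
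\]
Then $F\ge0$ and $F'(\chi)=s\E g_\chi^2$. For $\chi\in[0,\kappa]$, \eqref{eq:sol} and \eqref{eq:phichi} give
\begin{equation}\label{eq:reparam}
\norm{m-\phi_\chi(y-s\chi m)}+\norm{g_\chi-\phi_\chi'(y-s\chi m)}\le C\varepsilon .
\end{equation}
It suffices to find a positive $\epsilon_2=o(1)$ such that
\begin{equation}\label{eq:sub}
F(\chi)\le\chi+\epsilon_2\quad\text{for some }\chi\in[0,\kappa].
\end{equation}
To see this, take the smallest such $\chi$. If it is positive, then equality holds in \eqref{eq:sub} and $F'(\chi)\le1$. If it is zero, then $0\le F(0)\le\epsilon_2$ and $F'(0)\le\Lambda\epsilon_2$. In both cases \eqref{eq:three} follows from \eqref{eq:reparam}.

If $\E\phi'(b)\le\kappa+\varepsilon$, then \eqref{eq:sub} holds at $\chi=\kappa$. Otherwise $\kappa\ge1-\varepsilon$, and $a:=g_0$ is not almost surely zero. For $\chi\le\kappa$ we have
\begin{equation}\label{eq:denom}
g_\chi=\frac a{1-s\chi a},\qquad 1-s\chi a\ge\frac1{1+\Lambda^2}.
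\end{equation}
We first solve a regularized version of $F(\chi)=\chi$ in the complex plane, and then show that the solution is nearly real.

Fix $\vartheta\in(0,1)$. The map $\zeta\mapsto\E[a/(1-a(s\zeta+i\vartheta))]$ is continuous and preserves the compact convex set $\{{\rm Im}\,\zeta\ge0,\ |\zeta|\le1/\vartheta\}$. Let $\zeta$ be a fixed point, and put
\[
\varrho=s\zeta+i\vartheta,\qquad\Theta(u)=\frac u{1-u\varrho}.
\]
Taking imaginary parts in $\zeta=\E\Theta(a)$ gives ${\rm Im}\,\zeta=(s\,{\rm Im}\,\zeta+\vartheta)\norm{\Theta(a)}^2$. Therefore
\[
s\norm{\Theta(a)}\le\sqrt s,\qquad\norm{\Theta(a)}\le C .
\]
When $s=0$, the second bound follows from $|\Theta(a)|\le\Lambda$. Also $|1-u\varrho|\ge{\rm Im}\,\varrho/|\varrho|\ge\vartheta^2/2$ for real $u$. Thus $\Theta$ is Lipschitz, with a constant that depends only on $\vartheta$.

Let $\delta=\sqrt\varepsilon\le r$. By continuity there is $w$ such that $\Delta=(1-\Pi_w)m$ has norm $\delta$. Put $v=P_wm=P_w\Delta$, so that $\norm v\le\delta$. Then $y=y_w+W\Delta+sv$, where $y_w=W\Pi_wm+s\Pi_wW^*m$ is $\cG_w$-measurable. Let $a_w=\phi_0'(y_w)$. By \eqref{eq:taylor} and \eqref{eq:reparam}, we have $\norm{a_w-a}=o(1)$ and
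\[
\Delta=a_w(W\Delta+sv)+U+\mathcal R,\qquad\norm{\mathcal R}_{4/3}\le C\delta^{3/2},
\]
where $U=\phi_0(y_w)-\Pi_wm$ is $\cG_w$-measurable. Subtracting $a_w\varrho\Delta$ and dividing by $1-a_w\varrho$, we get
\[
\Delta=\Theta(a_w)\big\{W\Delta+s(v-\zeta\Delta)-i\vartheta\Delta\big\}+\frac{U+\mathcal R}{1-a_w\varrho}.
\]
Apply $P_w$ and use \eqref{eq:P}. For fixed $\vartheta$ this gives
\[
\norm{v-\zeta\Delta}\le(\sqrt s+o(1))\norm{v-\zeta\Delta}+(C\vartheta+o(1))\delta .
\]
So $\norm{v-\zeta\Delta}\le C\vartheta\delta$ once $\varepsilon$ is small in terms of $\vartheta$. It follows that $\zeta$ is within $C\vartheta$ of the real number $\chi_*=\ip v\Delta/\delta^2\in[-1,1]$.

Since $\kappa\ge1-\varepsilon$, the number $\chi=\min(\chi_*,\kappa)$ is also within $C\vartheta$ of $\zeta$. For small $\vartheta$, \eqref{eq:denom} and $\zeta=\E\Theta(a)$ now give $|F(\chi)-\chi|\le C\vartheta$. If $\chi<0$, then $\chi\ge-C\vartheta$ because $F\ge0$, and we may replace $\chi$ by $0$. As $\vartheta$ is arbitrary, \eqref{eq:sub} follows.
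\end{proof}

\subsection{Bounding the Memory Field}

Fix $\chi$ as in Lemma \ref{lem:chi}. Define
\[
Z=Wm,\qquad e=W^*m-\chi m,
\]
so that $B=Z+se$. The next lemma is the central estimate of the paper.

\begin{lemma}\label{lem:e}
If $\epsilon_1$ is sufficiently small in terms of $s$ and $\Lambda$, then $\norm e\le C\epsilon_1$.
\end{lemma}

\begin{proof}
The function $x(w)=\norm{(1-\Pi_w)e}$ is continuous and bounded by $C$, with $x(1)=0$ and $x(0)=\norm e$. We claim that
\begin{equation}\label{eq:key}
(1-\sqrt s)\,x(w)\le C_1\Big\{x(w)^{3/2}+\big|\ip m{(1-\Pi_w)e}\big|+\epsilon_1\Big\}
\end{equation}
for a constant $C_1=C_1(s,\Lambda)$.

Suppose that $x=x(w)>0$, and set
\[
\xi=x^{-1}(1-\Pi_w)e,\qquad\alpha=\ip m\xi,\qquad B_w=Z+s\Pi_we .
\]
Then $B=B_w+sx\xi$ and $x=\ip e\xi=\E[mW\xi]-\chi\alpha$. By \eqref{eq:taylor} and \eqref{eq:three},
\begin{equation}\label{eq:expand}
x=\E[\psi(B_w)W\xi]-\chi\alpha+sx\,\E[\xi\,\psi'(B_w)W\xi]+O(x^{3/2}+\epsilon_1).
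\end{equation}
Since $\Pi_we$ is $\cG_w$-measurable, the variable $B^\circ=B_w-\alpha W\xi$ is independent of $W\xi$. Gaussian integration by parts therefore gives
\[
\E[\psi(B_w)W\xi]=\alpha\,\E\psi'(B_w)=\alpha\chi+O(x|\alpha|+\epsilon_1).
\]
The same independence gives
\[
\norm{\psi'(B_w)W\xi}\le\norm{\psi'(B^\circ)}+C|\alpha|\le\norm{\psi'(B)}+C(x+|\alpha|).
\]
Moreover $s\norm{\psi'(B)}\le\sqrt s+\epsilon_1$ by \eqref{eq:three}. Insert these estimates in \eqref{eq:expand}, using the Cauchy--Schwarz inequality and $\norm\xi=1$. Since $x|\alpha|=|\ip m{(1-\Pi_w)e}|$, we obtain \eqref{eq:key}.

We now partition the history according to the variance of $m$ that it accounts for. Put $\delta=(1-\sqrt s)/(3C_1)$. Choose $1=w_0>w_1>\dots>w_n=0$ such that
\[
\norm{(\Pi_{w_{j-1}}-\Pi_{w_j})m}\le\delta,\qquad n\le1+(\Lambda+1)^2/\delta^2 .
\]
This is possible because $w\mapsto\norm{\Pi_wm}^2$ is continuous and the increments are orthogonal. For $w\in[w_j,w_{j-1}]$,
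\[
|\ip m{(1-\Pi_w)e}|\le\delta\,x(w)+(\Lambda+1)\,x(w_{j-1}).
\]
By \eqref{eq:key}, there is $K=K(s,\Lambda)\ge1$ such that on this interval
\[
x(w)\le\delta^2\quad\Longrightarrow\quad x(w)\le K\big(x(w_{j-1})+\epsilon_1\big).
\]
Assume that $(2K)^n\epsilon_1<\delta^2$. Starting from $x(1)=0$, continuity and induction on $j$ show that $x$ never reaches $\delta^2$, and that $x(w_j)\le(2K)^j\epsilon_1$. Taking $j=n$ proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rigid}}

The variable $Z$ is centered Gaussian with variance $q=\norm m^2$. By Lemma \ref{lem:e} and \eqref{eq:three},
\[
\norm{m-\psi(Z)}+\norm{y-Z-s\chi\psi(Z)}+|\E\psi'(Z)-\chi|\le C\epsilon_1 .
\]
For small $\varepsilon$ this gives \eqref{eq:RS1} and the first two parts of \eqref{eq:RS2}.

For the AT condition, choose $w$ such that $\Delta=(1-\Pi_w)m$ has norm $\delta=\sqrt{\epsilon_1}\le r$. Let $Z_w=W\Pi_wm$ and $X=\psi'(Z_w)W\Delta$. Since $X$ is orthogonal to $L^2(\cG_w)$,
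\[
\ip mX=\ip\Delta X\le\delta^2\norm{\psi'(Z_w)} .
\]
On the other hand, expanding $\psi(Z_w+W\Delta)$ gives
\[
\ip mX=\delta^2\norm{\psi'(Z_w)}^2+O(\delta^3+\delta\epsilon_1).
\]
Hence $\norm{\psi'(Z_w)}\le1+o(1)$, and the same bound holds with $Z$ in place of $Z_w$. This proves (i) and (ii).

Finally, suppose that $\phi$ is odd, so that $\psi$ is odd. Let $a_k$ be the coefficients of $\psi(Z)$ in the orthonormal Hermite polynomials of $Z/\sqrt q$. Only odd $k$ occur, and $a_1\ge0$. We have shown that
\[
\sum_ka_k^2=q+o(1),\qquad\sum_kka_k^2=q\,\E\psi'(Z)^2\le q+o(1).
\]
Thus $\sum_{k\ge3}a_k^2=o(1)$ and $\norm{\psi(Z)-Z}=o(1)$. But $|\psi|\le\Lambda$ and $q\ge r^2$, so
\[
\norm{\psi(Z)-Z}\ge\norm{(r|z|-\Lambda)_+}>0,
\]
with $z$ standard Gaussian. For small $\varepsilon$ this is a contradiction, which proves (iii). \qed

\section{The Limit of a Local Algorithm}\label{sec:alg}

We construct one causal system that serves for all local algorithms. Let $\cN$ be generated by a uniform random variable, and let $H_0=L^2(\cN)$. Define $W$ on $H_0$ to be an isonormal Gaussian process independent of $\cN$. Given $W$ on $H_k$, put $H_{k+1}=L^2(\cN\vee\sigma(WH_k))$, and extend $W$ to $H_{k+1}\ominus H_k$ by a new independent isonormal process. Let $H$ be the closure of $\bigcup_kH_k$.

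The spaces $H_0$ and $H_{k+1}\ominus H_k$ are separable and infinite-dimensional. So the chain $\{0\}\subset H_0\subset H_1\subset\cdots$ can be refined to a continuous family $(V_w)$. If $H_k\subset V_w\subset H_{k+1}$, then the elements of $V_w$ are $\cG_w$-measurable by construction, and the same is true if $V_w\subset H_0$. This defines a causal system with $V=H$. Write $\mathcal J=W+sW^*$, a bounded operator on $H$.

Given a local algorithm, realize its seed $\omega$ as an $\cN$-measurable variable. Define $X^k\in H$ by \eqref{eq:alg}, with $\mathcal J$ in place of $J$.

\begin{lemma}\label{lem:SE}
The empirical law of $(\omega,Jx^1,\dots,Jx^n)$ converges in probability, in the quadratic Wasserstein distance, to the law of $(\omega,\mathcal JX^1,\dots,\mathcal JX^n)$.
\end{lemma}

\begin{proof}
We use the conditioning argument of \cite{Bolthausen,BM}, by induction on the number of steps. The stated convergence passes through Lipschitz maps and implies convergence of inner products.

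If $X^k$ is a linear combination of earlier variables, then $x^k$ is within $o(1)$ of the same combination of earlier vectors. Since $\norm J_{\rm op}\le3$ with high probability, we may replace $Jx^k$ by the corresponding combination of earlier fields. After these replacements and Gram--Schmidt orthogonalization, it is enough to consider the following step. The fields $Ju^1,\dots,Ju^k$ have been revealed for orthonormal vectors $u^a$, and $u$ is a unit vector orthogonal to them, determined by the seeds and these fields. Let $U^a$ and $U$ be the corresponding elements of $H$.

Let $Q$ be the projection onto the span of the $u^a$. Revealing a field conditions $J$ on linear functionals determined by the past. By \eqref{eq:cov} and orthogonal invariance, $Q^\perp JQ^\perp$ retains its unconditioned law. The block $QJQ^\perp$ equals $s(Q^\perp JQ)^T$ plus an independent Gaussian block with entries of variance $(1-s^2)/N$. Hence
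\[
Ju=g+s\sum_{a\le k}\ip u{Ju^a}u^a+\rho,
\]
where $g$ is a standard Gaussian vector independent of the past, and $\norm\rho\to0$ in probability.

In $H$, the variable $U$ is measurable with respect to $\cN$ and $WU^1,\dots,WU^k$. Therefore $W^*U$ lies in the span of the $U^a$, and likewise so does each $W^*U^a$. It follows that
\[
\mathcal JU=WU+s\sum_{a\le k}\ip U{WU^a}U^a=WU+s\sum_{a\le k}\ip U{\mathcal JU^a}U^a .
\]
Here $WU$ is a standard Gaussian variable independent of the past. The two recursions agree, and the law of large numbers for $g$ completes the induction.
\end{proof}

Together with the bound on $\norm J_{\rm op}$, this proves Lemma \ref{lem:limit} for sequences of type (A).

\section{Change of Measure for Glauber Dynamics}\label{sec:glauber}

We now prove Lemma \ref{lem:limit} for sequences of type (B). We use a dynamic cavity argument, in the spirit of \cite{BAG,Grunwald,Szamel}. It is enough to work along subsequences, so uniqueness of the limit is not needed.

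\subsection{Removing One Spin}

Let $\pi$ be the law on $[0,T]$ of a spin that has the given initial distribution and flips at rate one. For a path $\sigma$ with flip-counting process $n$, and a field $g$, put
\[
\log L(\sigma,g)=\int_0^T\log c\,dn-\int_0^T(c-1)\,dt,\qquad
\xi[a]=\int_0^Ta\,\partial_g\log c\,(dn-c\,dt).
\]
Here $c$ is evaluated at $(\sigma(t-),g(t-))$, and $a$ at $t-$. Thus $\xi[a]$ is the derivative of $\log L$ in the direction $a$. Write $\xi'[a]$ for the second derivative in that direction. For $|a|\le1$, the first three derivatives are bounded by $C(1+n(T))$. In this section $C$ may depend on $c$ and $T$. Also $L\le e^Tc_1^{n(T)}$, where $c_1=\sup c$. By Girsanov's theorem, the law of the spins given $J$ is $\prod_jL(\sigma_j,G_j)\pi(d\sigma_j)$.

The \emph{cavity system} consists of spins $2,\dots,N$ and their mutual couplings, with fields $G_j^\circ=\sum_{k\ge2}J_{jk}\sigma_k$. Let $\xi_j$ and $\xi'_j$ be the above functionals of $(\sigma_j,G_j^\circ)$. Define a measure $\mathbb Q$ under which three objects are independent: the cavity system evolving on its own, the couplings involving site $1$, and a path $\sigma_1$ with law $\pi$. Put
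\[
C_N(t,u)=\frac1N\sum_{j\ge2}\sigma_j(t)\sigma_j(u),\qquad R_N(t,u)=\frac1N\sum_{j\ge2}\sigma_j(t)\,\xi_j[1_{[0,u]}].
\]
Let $\mu_N$ be the empirical law of $(\int\lambda\sigma_j,\int\lambda G_j^\circ)$ over $j\ge2$.

Under $\mathbb Q$, the number of flips in an interval $I$ is at most $N(c_1|I|+o(1))$, uniformly in $I$ and in probability. This bounds the increments of $C_N$, and those of $R_N$ in $u$, by $C|I|+o(1)$. By the Cauchy--Schwarz inequality it bounds the increments of $R_N$ in $t$ by $C|I|^{1/2}+o(1)$. The compensated counting processes of distinct spins are orthogonal martingales, so $R_N(t,u)-R_N(t,t)\to0$ for $u>t$. Finally, $\mu_N$ is tight by the bound on $\norm J_{\rm op}$.

Hence every subsequence has a further subsequence along which $\Xi_N=(C_N,R_N,\mu_N)$ converges in law to some $\Xi=(C_\infty,R_\infty,\mu)$. The kernels converge in the uniform topology, their limits are continuous, and
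\[
R_\infty(t,u)=\int_0^{u\wedge t}\rho(t,u')\,du'
\]
for a bounded kernel $\rho$. Write $(\rho\sigma)(t)=\int_0^t\rho(t,u)\sigma(u)\,du$.

Given $\Xi$, let $\Gamma$ denote expectation for the following one-spin process. The field $\eta$ is centered Gaussian with covariance $C_\infty$, and $\sigma$ flips at rate $c(\sigma,G)$, where
\begin{equation}\label{eq:eff}
G=\eta+s\rho\sigma .
\end{equation}
Given $\eta$, the law of $\sigma$ is $L(\sigma,\eta+s\rho\sigma)\pi(d\sigma)$.

\begin{lemma}\label{lem:cavity}
Almost surely, $C_\infty(t,u)=\Gamma(\sigma(t)\sigma(u))$ and $R_\infty(t,u)=\Gamma(\sigma(t)\xi[1_{[0,u]}])$ for all $t,u$, and $\mu$ is the law of $(\int\lambda\sigma,\int\lambda G)$ under $\Gamma$. In the original system, ${\rm Law}(m^N,Jm^N)$ converges in law to $\mu$ along the subsequence.
\end{lemma}

\begin{proof}
Put $\eta_N=\sum_{j\ge2}J_{1j}\sigma_j$. The density of the original law with respect to $\mathbb Q$ is
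\[
D_N=L(\sigma_1,\eta_N+J_{11}\sigma_1)\prod_{j\ge2}\frac{L(\sigma_j,G_j^\circ+J_{j1}\sigma_1)}{L(\sigma_j,G_j^\circ)} .
\]
By Taylor's theorem, the logarithm of the product is
\[
Y+\frac1{2N}\sum_{j\ge2}\xi_j'[\sigma_1]+o(1),\qquad Y=\sum_{j\ge2}J_{j1}\xi_j[\sigma_1],
\]
in $\mathbb Q$-probability. Here we replaced $J_{j1}^2$ by its mean, which causes an error of variance $O(1/N)$.

For fixed $a$, It\^o's formula shows that $\xi_j'[a]+\xi_j[a]^2$ is a stochastic integral against the compensated counting process of spin $j$. These variables are orthogonal for distinct $j$ and bounded in $L^2$, so their average tends to zero. Consequently $D_N/\tilde D_N\to1$ in $\mathbb Q$-probability, where
\[
\tilde D_N=L(\sigma_1,\eta_N)\,e^{Y-v_N/2},\qquad v_N=\frac1N\sum_{j\ge2}\xi_j[\sigma_1]^2 .
\]

Condition on the cavity system and on $\sigma_1$. Then $(\eta_N,Y)$ is Gaussian, $\eta_N$ has covariance $C_N$, and $Y$ has variance $v_N$. By \eqref{eq:cov}, the factor $e^{Y-v_N/2}$ shifts $\eta_N(t)$ by
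\[
{\rm Cov}(\eta_N(t),Y)=\frac sN\sum_{j\ge2}\sigma_j(t)\xi_j[\sigma_1].
\]
Since $\sigma_1$ is a step function, this is a finite linear combination of functions $R_N(\cdot,u)$. It therefore converges uniformly to $s\rho\sigma_1$, jointly with $\Xi_N$.

Let $\Psi(\sigma,g)$ be one of $1$, $\sigma(t)\sigma(u)$, $\sigma(t)\xi[1_{[0,u]}]$, or a bounded Lipschitz function of $(\int\lambda\sigma,\int\lambda g)$. For fixed $\sigma$, the product $L\Psi$ is a continuous function of $g\in L^2[0,T]$ and of the values of $g$ at the finitely many flips. It is dominated by $C(1+n(T))c_1^{n(T)}$, which is $\pi$-integrable. So for every bounded continuous $F$,
\begin{equation}\label{eq:cavlim}
\E^{\mathbb Q}\big[\tilde D_NF(\Xi_N)\Psi(\sigma_1,\eta_N)\big]\longrightarrow\E\big[F(\Xi)\,\Gamma(\Psi(\sigma,G))\big].
\end{equation}
In particular $\E^{\mathbb Q}\tilde D_N\to1=\E^{\mathbb Q}D_N$.

The variables $\tilde D_N$ are uniformly integrable. Indeed, they are bounded by an integrable function of $\sigma_1$ times a conditionally lognormal variable of mean one, and $v_N$ is tight. It follows that
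\[
\E^{\mathbb Q}|D_N-\tilde D_N|=2\E^{\mathbb Q}(\tilde D_N-D_N)_++\E^{\mathbb Q}(D_N-\tilde D_N)\to0 .
\]
The number of flips of $\sigma_1$ has bounded second moment under both densities. Thus \eqref{eq:cavlim} holds with $D_N$ in place of $\tilde D_N$, that is, under the original law.

Since $\max_j|J_{j1}|\to0$ in probability, we may also replace $\eta_N$ by $G_1$, and $\Xi_N$ by the corresponding empirical quantities of the full system. By exchangeability we may then replace $\Psi(\sigma_1,G_1)$ by its average over the sites. For each of our nonconstant choices of $\Psi$, that average is a coordinate of the empirical triple, and it is bounded in $L^2$. As $F$ is arbitrary, the corresponding coordinate of $\Xi$ equals $\Gamma(\Psi)$ almost surely. A countable family of functionals $\Psi$, together with continuity, gives the lemma.
\end{proof}

\subsection{The Limit is Causal}

Fix a realization of $\Xi$ as in Lemma \ref{lem:cavity}. Construct the one-spin process by thinning a Poisson random measure. Let $\cN$ be generated by this measure and by $\sigma(0)$. Let $V^t$ be the closed span of $\{\sigma(u):u\le t\}$. By Lemma \ref{lem:cavity}, $W\sigma(t)=\eta(t)$ defines an isometry on $V^T$. The elements of $V^t$ are measurable with respect to $\cN\vee\sigma(WV^t)$.

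Gaussian integration by parts and Lemma \ref{lem:cavity} give
\[
\Gamma(\sigma(t)\eta(u))=\Gamma\big(\sigma(t)\,\xi[C_\infty(\cdot,u)]\big)=\int_0^t\rho(t,u')C_\infty(u',u)\,du'=\ip{(\rho\sigma)(t)}{\sigma(u)}.
\]
Thus $W^*\sigma(t)=(\rho\sigma)(t)$, and \eqref{eq:eff} reads $G(t)=(W+sW^*)\sigma(t)$.

We next check that $t\mapsto V^t$ is continuous. Define $\mathcal U:\R\oplus L^2[0,T]\to L^2$ by
\[
\mathcal U(\alpha,k)=\alpha\sigma(0)+\int_0^Tk\,d\sigma .
\]
This operator is bounded because the flip rate is bounded. On paths with no flip, $|\mathcal U(\alpha,k)|=|\alpha|$. On paths with exactly one flip, at time $u$, it equals $|\alpha-2k(u)|$. The first event has positive probability, and the second has a density in $u$ that is bounded below. Hence $\mathcal U$ is bounded below. It follows that $V^t=\mathcal U(\R\oplus L^2[0,t])$, and this family is continuous.

It remains to join $\{0\}$ continuously to $V^0=\R\sigma(0)$. Adjoin a separable infinite-dimensional space $V'$ of centered variables independent of everything else. Include them in $\cN$, and extend $W$ to $V'$ by a new independent isonormal process. This does not change $W^*\sigma(t)$. Take any continuous increasing family of subspaces from $\{0\}$ to $V'\oplus V^0$, followed by the family $V'\oplus V^t$. The result is a causal system, so $\mu\in\mathcal K_s$.

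Finally, $m^N$ has bounded coordinates and $\norm{Jm^N}$ is bounded with high probability. Under these bounds, weak convergence implies convergence in $d$. Since the initial subsequence was arbitrary, Lemma \ref{lem:limit} is proved. \qed

\section{Proofs of the Remaining Results}\label{sec:cons}

\subsection{Proof of Corollary \ref{cor:AT}}

Let $\phi=\tanh(\beta(h+\cdot))$, so that $\phi'=\beta(1-\phi^2)$. If $m\in[-1,1]^N$ and ${\rm res}(m)\le\varepsilon$, then $(m,Jm)$ is a $C\varepsilon$-solution with $\kappa=\beta(1-\norm m^2)$, and $|\E\phi'(b)-\kappa|\le C\varepsilon$. Part (iii) now follows from Theorem \ref{thm:main}(iii).

For (ii), an $\varepsilon$-TAP state also satisfies $s\E\phi'(b)^2\le1+C\varepsilon$. When $\norm J_{\rm op}\le3$ we have $|\tanh\beta h|\le\varepsilon+C\norm m$, so $\norm m$ is bounded below. If (ii) failed, Theorem \ref{thm:main}(ii) would therefore give, for every small $r$, a number $q'\ge0$ with
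\[
|q'-\E\phi(\sqrt{q'}z)^2|\le r,\qquad\E\phi'(\sqrt{q'}z)^2\le1+r .
\]
Letting $r\to0$ and using the uniqueness of $q$ gives $\alpha(\beta,h)\le1$, a contradiction.

For (i) we use Bolthausen's iteration \cite{Bolthausen}, working in $H$ by Lemma \ref{lem:SE}. Let $\kappa=\beta(1-q)$, $m_{-1}=0$ and $m_0=\sqrt q\,\omega$, where $\omega$ is a uniform sign. Put
\[
m_{k+1}=\phi(\mathcal Jm_k-s\kappa m_{k-1}).
\]
By induction and Gaussian integration by parts, $\norm{m_k}^2=q$, $W^*m_k=\kappa m_{k-1}$ and $m_{k+1}=\phi(Wm_k)$. So the overlaps $q_k=\ip{m_k}{m_{k+1}}$ satisfy $q_0=0$ and $q_{k+1}=\Upsilon(q_k)$. Here $\Upsilon(t)=\sum_na_n^2(t/q)^n$, where $a_n$ are the Hermite coefficients of $\phi(\sqrt qz)$.

The function $\Upsilon$ is increasing and strictly convex on $[0,q]$, with $\Upsilon(q)=q$ and $\Upsilon'(q)=\alpha(\beta,h)\le1$. Hence $q_k\uparrow q$, and the residual of $m_k$ tends to zero. Also $s\beta^2\norm{1-m_k^2}^2=s\alpha(\beta,h)<1$ for $k\ge1$. \qed

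\subsection{Proof of Theorem \ref{thm:flow}}

Let $f=\tanh(\beta\,\cdot)$. Let $m(t)$ solve $\dot m=-m+f(\mathcal Jm)$ in $H$, with an $\cN$-measurable initial value of the given law. This equation has a Lipschitz vector field. So does \eqref{eq:flow} when $\norm J_{\rm op}\le3$, with a constant independent of $N$. Euler approximation and Lemma \ref{lem:SE} therefore give the stated convergence, with $A(t)=\norm{m(t)}$ and $S(t)=\norm{\dot m(t)}$.

\begin{lemma}\label{lem:pos}
$\ip{m(t)}{W^nm(u)}\ge0$ for all $t,u\ge0$ and all integers $n\ge0$.
\end{lemma}

\begin{proof}
It suffices to treat the Euler scheme with step $\delta<1$. Put $\eta_k=Wm_k$. Gaussian integration by parts gives, inductively, $W^*m_k=\sum_{j<k}R_{kj}m_j$ with $R_{kj}=\E[\partial m_k/\partial\eta_j]$. Thus
\[
m_{k+1}=(1-\delta)m_k+\delta f\Big(\eta_k+s\sum_{j<k}R_{kj}m_j\Big).
\]
By induction, $m_k$ is an odd function of $(m_0,\eta_0,\dots,\eta_{k-1})$ that is nondecreasing in each coordinate. In particular $R_{kj}\ge0$ and $\E m_k=0$.

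Pitt's theorem \cite{Pitt} states that a Gaussian vector with nonnegative covariances is associated, meaning that any two nondecreasing functions of it have nonnegative covariance. Association is preserved on adjoining the independent real variable $m_0$. Since $\E\eta_j\eta_k=\ip{m_j}{m_k}$, a second induction gives $\ip{m_j}{m_k}\ge0$ for all $j,k$. The lemma follows because $(W^*)^nm_k$ is a nonnegative combination of the $m_j$.
\end{proof}

\begin{lemma}\label{lem:amp}
If $s\in[0,1]$ and $\beta(1+s)>1$, then $\inf_tA(t)>0$.
\end{lemma}

\begin{proof}
Since $\norm{\dot m}\le(1+2\beta)\norm m$, the function $\log A$ is Lipschitz. So it suffices to find $T,a>0$ such that $A(t_0)\le a$ implies $A(t_0+T)\ge A(t_0)$.

Write $A_0=A(t_0)$ and
\[
p_n(t)=A_0^{-2}\ip{m(t_0+t)}{W^nm(t_0)} .
\]
These numbers are nonnegative by Lemma \ref{lem:pos}. For $n\ge1$, the variable $W^nm(t_0)$ is Gaussian with variance $A_0^2$. By \eqref{eq:taylor} and H\"older's inequality, for $t\le T$,
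\[
\dot p_n=-p_n+\beta(p_{n-1}+sp_{n+1})+O_T(A_0^{1/2}),\qquad n\ge1,
\]
uniformly in $n$ and $t_0$.

Choose $\gamma>0$ and a summable sequence $k_n\ge0$, with $k_0=0$ and $k_1>0$, such that
\[
\beta(k_{n+1}+sk_{n-1})\ge(1+\gamma)k_n,\qquad n\ge1 .
\]
For $s<1$, take $k_n=\theta^n-(s/\theta)^n$ with $\theta<1$ close to $1$. For $s=1$, take $k_n=\sin(\pi n/K)1_{n\le K}$ with $K$ large. Then $P=\sum_nk_np_n$ satisfies
\[
P(0)\ge0,\qquad\dot P\ge\gamma P+\beta k_1p_0-O_T(A_0^{1/2}).
\]
Now $p_0\ge0$, and $p_0\ge1/2$ on an interval $[0,\tau]$ with $\tau$ depending only on $\beta$. Hence
\[
\frac{A(t_0+T)}{A_0}\sum_nk_n\ \ge\ P(T)\ \ge\ \tfrac12\beta k_1\tau\,e^{\gamma(T-\tau)}-O_T(A_0^{1/2}).
\]
Choose $T$ large, and then $a$ small.
\end{proof}

Suppose that $s<1$ and $s\beta<1$. The odd function $\phi$ of \eqref{eq:naive} belongs to some $\mathcal C_\Lambda$, and the causal pair $(m(t),\mathcal Jm(t))$ is a $(1+\Lambda)S(t)$-solution for $(\phi,1)$. Apply part (iii) of Proposition \ref{prop:rigid} with $r=\inf_tA(t)$. This gives $(1+\Lambda)S(t)>\varepsilon_0(s,\Lambda,r)$ for every $t$, which proves (i).

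Suppose that $s=1$. Let $I(u)=\beta^{-1}\int_0^u{\rm artanh}(v)\,dv$, so that $0\le I\le\beta^{-1}\log2$ on $[-1,1]$. Since $J$ is symmetric and $f$ is increasing and $\beta$-Lipschitz, for $t>0$ we have
\[
\frac d{dt}\Big\{\frac1N\sum_jI(m_j^N)-\frac12\ip{m^N}{Jm^N}\Big\}=-\ip{Jm^N-I'(m^N)}{f(Jm^N)-m^N}\le-\frac1\beta\norm{\dot m^N}^2 .
\]
Hence $\int_0^\infty S(t)^2dt\le3\beta+\log2$. As $S$ is Lipschitz, it tends to zero. This proves (ii). \qed

\end{document}
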